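# Sharp Bounds on the Peak Load in Price-Coordinated Battery Charging Games with Ramp Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether price coordination can raise the peak load in the battery charging Mean Field Game (MFG) of Al Dandachly, Gao and Malhamé, where the charging power is a state and its ramp rate is the control. The agents are identical, the cost weights satisfy a condition that holds for diagonal weights, and the benchmark is a flat price that the price function takes on the benchmark's load range. The peak can rise, but no continuous nondecreasing price function raises it by more than the peak-to-valley gap of the benchmark load. This bound is sharp and follows from a maximum principle for a fourth-order boundary value problem. Suppose in addition that the state of charge carries a running penalty, and that the benchmark load is smooth, slowly varying and constant near both ends of the horizon. Then the sharp fraction of the gap is $\operatorname{sech}(\pi\zeta/\sqrt{1-\zeta^2})<8.7\%$ if the damping ratio $\zeta$ of a single agent is below one, and zero otherwise.

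## I. INTRODUCTION

A price that increases with aggregate demand is meant to flatten the load of a battery population. When the charging power is the decision variable, this is supported by the valley-filling theory of Ma, Callaway and Hiskens [2] and of Gan, Topcu and Low [3]. More recently, Hirth [4] determined in closed form when valley filling at the national level creates a new peak in a local grid. These models have no ramp costs.

Al Dandachly, Gao and Malhamé [1] make the charging power a state and penalize its rate of change; see [5] for a related control model. They prove that the MFG equilibrium exists and is unique for every continuous monotone price function, and in their simulations the price lowers the peak. It is natural to ask whether it always does, and if not, how large the increase can be.

The difficulty is that the state augmentation raises the order of the equilibrium equation from two to four. Known maximum principles for fourth-order problems restrict the coefficients, for instance through a factorization of the operator or a spectral condition [6], [7]. Here the characteristic roots may be complex, the horizon is arbitrary, and the price function has no slope bound. To the author's knowledge, no peak bound uniform in the price function is available in this setting.

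**Contribution**: All results concern identical agents in the infinite-population limit, under Assumptions 1 and 2 below. First, coordination never moves the charging power by more than the peak-to-valley gap of the flat-price load (Theorem 1). Second, for slowly varying loads that are constant near the ends of the horizon, and a positive running penalty on the state of charge, the worst-case increase of the peak is an explicit function of the damping ratio (Theorem 2). Third, both constants are optimal (Propositions 1 and 2), and the condition on the weights cannot be dropped (Remark 4).

The proofs borrow two ideas. Following a solution away from an extremum, in a direction selected by the sign of a higher derivative, comes from shooting methods for autonomous fourth-order equations [8]. Comparing a solution with a translate of itself is in the spirit of the sliding method [9].

**Notation**: A prime denotes a time derivative, $s\wedge t=\min(s,t)$, and $|z|_Q^2=z^\top Qz$. Local extrema are relative to $[0,T]$ and may be endpoints.

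## II. MODEL AND PROBLEM FORMULATION

### A. The Mean Field Game

In the model of [1], agent $i$ has state of charge (SOC) $x_{1,i}$ and charging power $x_{2,i}$, with
$$dx_{1,i}=(\kappa x_{2,i}-b(t))\,dt+\sigma_1dw_{1,i},\qquad dx_{2,i}=u_i\,dt+\sigma_2dw_{2,i}.$$
It minimizes
$$\mathbb E\Big[\int_0^T\Big(\tfrac12|x_i-r_x|_Q^2+p\,x_{2,i}+\tfrac12Ru_i^2\Big)dt+\tfrac12|x_i(T)-r_x(T)|_{Q_T}^2\Big],$$
where $\kappa,R>0$ and $Q,Q_T\ge0$. The drain $b$ is piecewise continuous, and the reference $r_x$ is bounded and continuous on $[0,T)$. The price is
$$p=\alpha(d),\qquad d=\bar x_2-r_g .$$
Here $\bar x$ is the mean state, the grid target $r_g$ is continuous on $[0,T]$, and $\alpha:\mathbb R\to\mathbb R$ is continuous and nondecreasing. We call $d$ the *load*. If $-r_g$ is the inflexible demand per agent, then $d$ is the total demand per agent.

By [1, Lemma 2 and Theorem 1], the equilibrium exists and is unique. Its mean and a costate $\lambda$ form the unique solution of
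$$\begin{aligned}\bar x_1'&=\kappa\bar x_2-b,\qquad R\bar x_2'=-\lambda_2,\qquad \bar x(0)=\mathbb E[x_i(0)],\\ -\lambda'&=Q(\bar x-r_x)+(0,\;p+\kappa\lambda_1)^\top,\qquad\lambda(T)=Q_T(\bar x(T)-r_x(T)).\end{aligned}\tag{1}$$

### B. Comparison with a Flat Price

Let $\bar x^0$ be the mean state under a constant price $p_0$, and set
$$d^0=\bar x_2^0-r_g,\qquad h=d-d^0,\qquad E(t)=\int_0^th .$$
Since $r_g$ does not affect $\bar x^0$, every continuous function occurs as $d^0$. The agents' feedback gain does not depend on the price. Hence, for a given noise realization, $h$ is also the change in the charging power of each individual agent. Define
$$\rho=Q_{22},\quad q=\kappa^2Q_{11},\quad\theta_1=\kappa\big(Q_{12}+\kappa(Q_T)_{11}\big),\quad\theta_2=(Q_T)_{22}.$$

**Assumption 1.** $Q_T$ is diagonal and $\theta_1\ge0$.

**Assumption 2.** The interval $[d_-,d_+]$ contains the range of $d^0$, and $\alpha(d_-)\le p_0\le\alpha(d_+)$.

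We write $D=d_+-d_-$. Assumption 1 holds for all diagonal weights, including those simulated in [1]. Assumption 2 makes the two price levels comparable. If $\alpha$ takes the value $p_0$ on the range of $d^0$, one can take $D=\max d^0-\min d^0$.

**Lemma 1 (Reduced System).** *Under Assumption 1, there is $m\in C^2$ such that, with $\psi=\alpha(d^0+h)-p_0$,*
$$\begin{gathered}Rh''=\rho h+\psi-m,\qquad m'=qE,\\ h(0)=0,\qquad Rh'(T)+\theta_2h(T)=0,\qquad m(T)+\theta_1E(T)=0 .\end{gathered}\tag{2}$$
*Every solution of the linear system (2) with piecewise continuous $\psi$ satisfies*
$$R\int_0^Th'^2\le-\int_0^T\psi h.\tag{3}$$
*In particular, (2) with $\psi=\alpha(d^0+h)-p_0$ has only one solution.*

*Proof.* Subtract the two copies of (1). The SOC difference is $\kappa E$. If $\tilde\lambda$ is the costate difference, then $m=-\kappa(Q_{12}E+\tilde\lambda_1)$ gives (2). Multiplying the first equation of (2) by $h$ and integrating by parts yields
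$$\int_0^T(Rh'^2+\rho h^2+qE^2)+\theta_1E(T)^2+\theta_2h(T)^2=-\int_0^T\psi h,$$
which proves (3). For uniqueness, apply (3) to the difference of two solutions and use the monotonicity of $\alpha$. ∎

**Remark 1.** Without the state augmentation, the peak cannot rise. Let the power be the control, with diagonal $Q$, $\rho>0$, and a terminal weight on the SOC only. Then (2) holds with $R=0$ and without the boundary conditions on $h$.

Suppose $\max d>d_+$. At a maximum of $d$ we have $h>0$, so $\max m>\max\psi\ge0$. Thus $h>0$ wherever $m$ is maximal. If $q=0$, then $m$ is constant, so $h>0$ everywhere and $m\le0$, a contradiction. If $q>0$, then $m''>0$ at the maximum of $m$. As $m'(0)=0$, that maximum is at $T$. Then $E(T)\ge0$ and $m(T)\le0$, again a contradiction.

## III. PEAK BOUND FOR ARBITRARY LOADS

The first lemma controls how an extremum interacts with the ends of the horizon.

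**Lemma 2 (Positive Maxima).** *Let $(h,m,\psi)$ solve (2) with $\psi$ continuous and $\theta_1\ge 0$. Let $t_0$ be a local maximum of $h$ with $h(t_0)>0$. Then $h'(t_0)=0$ and $h''(t_0)\le0$. Suppose also that $q>0$ and that $\psi\ge0$ near $t_0$. Then $h$ takes a negative value after $t_0$ if $m'(t_0)>0$, and before $t_0$ if $m'(t_0)\le0$.*

*Proof.* We have $t_0\ne0$. If $t_0=T$, maximality gives $h'(T)\ge0$ and (2) gives $h'(T)\le0$. The first claim follows in all cases. Under the further hypotheses, it implies $m(t_0)\ge0$.

If $m'(t_0)\le0$, then $E(t_0)\le0$, so $h$ is negative somewhere before $t_0$.

Let $m'(t_0)>0$, and suppose $h\ge0$ on $[t_0,T]$. Then $m'>0$ on $[t_0,T]$ and $m(T)=-\theta_1E(T)\le0$. If $t_0<T$, this gives $m(t_0)<0$, which is false. If $t_0=T$, then $m<0$ just before $T$, so $h''>0$ there. As $h'(T)=0$, this contradicts maximality. ∎

**Lemma 3 (Maximum Principle).** *Let $(h,m,\psi)$ solve (2) with $\psi$ continuous and $\theta_1\ge0$. Suppose that for some $D\ge0$:*

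*(a) $h(t)-h(s)>D$ implies $\psi(t)\ge\psi(s)$;*

*(b) $h(t)>D$ implies $\psi(t)\ge0$, and $h(t)<-D$ implies $\psi(t)\le0$.*

*Then $|h|\le D$ on $[0,T]$.*

*Proof.* The function $\varphi=\psi+\rho h$ also satisfies (a) and (b), and $Rh''=\varphi-m$. Suppose $K=\max|h|>D$. After a change of sign, $h(t_0)=K$ for some $t_0$.

*The case $q=0$.* Here $m$ is constant. We claim that $\varphi\ge m$ wherever $h>D$. If $h\ge0$ everywhere, then $m\le0$ and the claim follows from (b). Otherwise $h$ has a negative minimum at some $s$. Lemma 2 applied to $-h$ gives $\varphi(s)\ge m$, and the claim follows from (a).

Thus $h$ is convex on the maximal interval $(t_1,t_0]$ on which $h>D$. Since $h'(t_0)=0$, we get $h\ge K$ there. This contradicts $h(t_1)=D$.

*The case $q>0$.* We show that the descent from $K$ to $0$ forces a further descent beyond $-K$.

Measure time from $t_0$, forward if $m'(t_0)>0$ and backward otherwise. On the resulting interval $[0,T_1]$,
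$$Rh''=\varphi-m,\quad m''=qh,\quad h(0)=K,\quad h'(0)=0,\quad m'(0)\ge0 .$$
The boundary conditions give $h(T_1)h'(T_1)\le0$. By Lemma 2, $h$ has a first zero $t_1<T_1$, and $m(0)\ge\varphi(0)$. The function $m$ increases strictly on $[0,t_1]$. Put $m_1=m(t_1)$, and for $0\le x\le K$ define
$$F(x)=\frac1R\max\{m_1-\varphi(t):\ 0\le t\le t_1,\ h(t)\ge K-x\},\qquad W(x)=\Big(2\int_0^xF\Big)^{1/2}.$$
The function $F$ is bounded and nondecreasing, with $F(0)>0$. Hence $\tau=\int_0^Kdx/W(x)$ is finite. Let $G:[0,\tau]\to[0,K]$ be the inverse of $x\mapsto\int_0^x1/W$. Since $G'=W(G)$ is increasing, $G$ is convex and $G(t)\le Kt/\tau$.

*Step 1: the positive part is wide.* On $[0,t_1]$, the function $v=K-h$ satisfies $v''\le F(v)$ and $v(0)=v'(0)=0$. On each maximal interval where $v'>0$, multiply by $v'$ and integrate from the left endpoint. This gives $v'\le W(v)$, and hence $\int_0^{v(t)}1/W\le t$. It follows that $\tau\le t_1$ and that $h\ge K-G\ge K(1-t/\tau)$ on $[0,\tau]$. Therefore
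$$m'(t_1)\ge qK\tau/2 .$$

*Step 2: $m$ stays high.* Let $s_*=\tau\wedge(T_1-t_1)>0$. Since $m''\ge-qK$,
$$m(t_1+s)\ge m_1+\tfrac12qK\tau s-\tfrac12qKs^2\ge m_1,\qquad0\le s\le s_* .$$

*Step 3: the negative part is too deep.* Put $k(s)=-h(t_1+s)$, and suppose $k(s)\ge0$ for some $s\in[0,s_*]$. Every $t$ admitted in the definition of $F(k(s))$ satisfies $h(t)-h(t_1+s)\ge K>D$. By (a), $\varphi(t_1+s)\le\varphi(t)$. With Step 2, this gives
$$k''(s)\ge F(k(s))>0 .$$
Since $k(0)=0$ and $k'(0)\ge0$, both $k$ and $k'$ are positive on $(0,s_*]$, and $k'\ge W(k)$ there. In particular $hh'>0$ at $t_1+s_*$, so this point is not $T_1$. Thus $s_*=\tau$, $k(\tau)\ge K$ and $k'(\tau)>0$. Then $|h|>K$ just after $t_1+\tau$, a contradiction. ∎

**Theorem 1 (Peak Bound).** *Under Assumptions 1 and 2, for every horizon and every continuous nondecreasing price function,*
$$|\bar x_2(t)-\bar x_2^0(t)|\le D\qquad\text{for all }t\in[0,T].$$
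*In particular, if $\alpha$ takes the value $p_0$ on the range of $d^0$, then*
$$\max d\le\max d^0+(\max d^0-\min d^0).$$

*Proof.* If $h(t)-h(s)>D$, then $d(t)>d(s)$, so $\psi(t)\ge\psi(s)$. If $h(t)>D$, then $d(t)>d_+$, so $\psi(t)\ge0$. The case $h(t)<-D$ is symmetric. Lemmas 1 and 3 now give the result. ∎

**Remark 2.** If $d^0\ge0$ in the last statement, coordination at most doubles the peak. The bound needs no knowledge of the agents' parameters or of the slope of $\alpha$.

## IV. SLOWLY VARYING LOADS

The loads that come close to equality in Theorem 1 contain a short spike. This section shows how much of the effect survives for slow loads.

### A. The Damping Ratio

Let $q>0$. The stable roots of $Rs^4-\rho s^2+q=0$ are the closed-loop poles of a single agent on a long horizon. Their damping ratio is
$$\zeta=\Big(\frac12+\frac{\rho}{4\sqrt{qR}}\Big)^{1/2}\ge\frac1{\sqrt2}.$$
Let $S$ solve $RS''''-\rho S''+qS=0$ with $S(0)=S'(0)=S''(0)=0$ and $S'''(0)=1$. Put
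$$U(t)=S'''(t)-\frac\rho RS'(t)=1-\frac qR\int_0^tS .$$

If $\zeta\ge1$, the roots are $\pm\mu\pm\nu$ with $0\le\nu<\mu$. Then $S'=\sinh(\mu t)\sinh(\nu t)/(2\mu\nu)$, read as a limit when $\nu=0$. Thus $S'\ge0$ on $[0,\infty)$, and $U(t)\to-\infty$ exponentially. In this case, fix any $L>0$ with $U(L)<0$.

If $\zeta<1$, the roots are $\pm\mu\pm i\omega$ with $\mu/\omega=\zeta/\sqrt{1-\zeta^2}\ge1$. Then $S'=\sinh(\mu t)\sin(\omega t)/(2\mu\omega)$. In this case, fix $L=\pi/\omega$, so that $S'\ge0$ on $[0,L]$ and $\mu L\ge\pi$. Direct computation, using $q/R=(\mu^2+\omega^2)^2$, gives
$$U(L)=-\cosh\mu L,\qquad\int_0^LU\le S''(L)=-\frac{\sinh\mu L}{2\mu},\qquad\frac qRS(L)\ge\frac\mu2\sinh\mu L.\tag{4}$$

In both cases we write $\Gamma=-U(L)>0$.

**Assumption 3.** We have $q>0$ and $T\ge2L$. The load $d^0$ is of class $C^4$ and is constant on $[0,L]$ and on $[T-L,T]$. The interval $[d_-,d_+]$ also contains the range of
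$$g=d^0-\frac\rho q(d^0)''+\frac Rq(d^0)''''.$$

For slow loads, $g$ is close to $d^0$. Constancy near the ends excludes the initial and terminal transients. With $M=m+\rho d^0-R(d^0)''$, system (2) gives
$$Rd''=\rho d+\alpha(d)-p_0-M,\qquad M''=q(d-g).\tag{5}$$

### B. Descent from a Peak

**Lemma 4 (Descent).** *Under Assumptions 1–3, let $t_0$ be a local maximum of $d$ with $d(t_0)>d_+$. Let $c<d(t_0)$ be an upper bound for $g$ within distance $L$ of $t_0$. Measure time from $t_0$, forward if $M'(t_0)>0$ and backward otherwise, so that $M'(0)\ge0$. Let $[0,\ell]$ be the maximal interval on which $d$ is nonincreasing. Then $d'(\ell)=0$ if $\ell<L$, and*
$$d(t\wedge\ell)-c\le(d(0)-c)\,U(t)-\frac{M'(0)}RS(t),\qquad0\le t\le L.\tag{6}$$
*If $\zeta\ge1$, $c=d_+$ and $d'(\ell)=0$, then (6) holds for all $t\ge0$.*

*Proof.* Near the ends of the horizon, $d-h$ and $M-m$ are constant. Hence Lemma 2 gives $d'(0)=0$ and $d''(0)\le0$ even when $t_0=T$, and in that case it excludes the forward orientation. For small $t>0$ we have $d(t)\le d(0)$ and $M(t)>M(0)$. By (5), $d''(t)<0$ for such $t$, so $\ell>0$.

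If the descent stops inside the horizon, then $d'(\ell)=0$. Suppose it reaches an end with $\ell<L$. It then lies where $d^0$ is constant, and Lemma 2 shows that $h<0$ at that end. The end must therefore be $T$, where (2) gives $h'\ge0$. So again $d'(\ell)=0$.

Define
$$u(t)=d(t\wedge\ell)-c,\qquad V(t)=M'(0)+q\int_0^tu,\qquad P=Ru''-\rho u+\int_0^tV .$$
We claim that $P$ is nonincreasing on $[0,L]$. On $[0,\ell\wedge L]$ we have $V\le M'$, and (5) shows that $P$ equals $\alpha(d)-\int_0^t(M'-V)$ up to a constant. This proves the claim on that interval.

Now let $\ell<L$. The function $V$ is concave and $V(0)\ge0$. If $V(\ell)\ge0$, then $V\ge0$ on $[0,\ell]$, so $Ru''=P+\rho u-\int_0^tV$ is nonincreasing there. This would give $u'(\ell)<0$, which is false. Hence $V(\ell)<0$, and by concavity $P'=V<0$ after $\ell$. The jump of $P$ at $\ell$ is $-Ru''(\ell-)\le0$. The claim follows.

The function $u$ is $C^1$ and piecewise $C^2$, with $u'(0)=0$. Solving the linear equation that defines $P$, for example by Laplace transform, gives
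$$Ru(t)=Ru(0)S'''(t)-M'(0)S(t)+P(0)S'(t)+\int_0^tS'(t-s)\,dP(s).$$
Here $S'\ge0$ on $[0,L]$, $dP\le0$, and $P(0)\le-\rho u(0)$. This proves (6). Under the hypotheses of the last statement, the same argument works on every interval $[0,t]$. ∎

By symmetry, let $t_2$ be a local minimum with $d(t_2)<d_-$. Let $c_2>d(t_2)$ be a lower bound for $g$ within distance $L$ of $t_2$. Then
$$\max d\ge c_2+\Gamma\,(c_2-d(t_2))+\frac{|M'(t_2)|}RS(L).\tag{7}$$

### C. The Bound

**Theorem 2 (Peak Bound for Slow Loads).** *Let Assumptions 1–3 hold, and let $\alpha$ be continuous and nondecreasing.*

*(i) If $\zeta\ge1$, then $\max d\le d_++D/\Gamma$, where $\Gamma$ grows exponentially with $L$.*

*(ii) If $\zeta<1$ and $\varepsilon=\max\{|g(t)-g(s)|:|t-s|\le2L\}$, then*
$$\max d\le d_++D\operatorname{sech}\frac{\pi\zeta}{\sqrt{1-\zeta^2}}+4\varepsilon.$$

*Proof.* Let $t_0$ be a global maximum of $d$, and suppose $x=d(t_0)-d_+>0$. Orient time as in Lemma 4.

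(i) Take $c=d_+$. If $d'(\ell)=0$, then (6) fails as $t\to\infty$. So $d'(\ell)<0$, the descent reaches an end of the horizon, and $\ell\ge L$. At that end $h\ge0$ by (2), so $d(\ell)\ge d_-$. Now (6) at $t=L$ gives $-D\le-\Gamma x$.

(ii) Here $\Gamma=\cosh\mu L>11$, and the claim is $x\le D/\Gamma+4\varepsilon$. Suppose it fails. Take $c=g(t_0)+\varepsilon$ and $H=d(t_0)-c$, so that $H\ge x-\varepsilon>3\varepsilon$. By (6),
$$d(L\wedge\ell)\le c-\Gamma H\le d_++\varepsilon-\Gamma(x-\varepsilon)<d_-.\tag{8}$$

There is a local minimum $t_2\ge\ell$, as close to $\ell$ as we wish, with $d(t_2)\le d(\ell)$. Indeed, if $\ell$ is an end of the horizon, take $t_2=\ell$. Otherwise, there are $\ell\le s_1<s_2$ arbitrarily close to $\ell$ with $d(s_1)<d(s_2)$, and we take a minimizer of $d$ on $[\ell,s_2]$. We may assume that $d<d_-$ on $[L\wedge\ell,t_2]$.

*Case $\ell<L$.* Choose $t_2<L$, and apply (7) with $c_2=c-2\varepsilon$. By (8),
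$$c+H\ge c-2\varepsilon+\Gamma(\Gamma H-2\varepsilon).$$
Thus $H\le2\varepsilon/(\Gamma-1)$, which contradicts $H>3\varepsilon$.

*Case $\ell\ge L$.* On $[0,L]$ we have $g\ge c-2\varepsilon$. Integrating (6) and using (5) and (4),
$$M'(L)\le M'(0)U(L)+qH\int_0^LU+2q\varepsilon L\le-q(H-2\varepsilon)\frac{\sinh\mu L}{2\mu}.$$
The last step also uses $2\mu L\le\sinh\mu L$, which holds because $\mu L\ge\pi$. On $[L,t_2]$ we have $d<d_-\le g$, so $M'$ decreases there. Apply (7) with $c_2=d_-$ and use (4) again:
$$D+x\ge\tfrac14(H-2\varepsilon)\sinh^2\mu L\ge\tfrac14(\Gamma^2-1)(x-3\varepsilon).$$
Our supposition gives $D<\Gamma(x-3\varepsilon)$ and $x<4(x-3\varepsilon)$. Hence $\Gamma^2-1<4(\Gamma+4)$, which is false for $\Gamma>11$. ∎

**Remark 3.** Let $d^0(t)=d_1(t/T)$, where $d_1\in C^4([0,1])$ is constant near $0$ and $1$, and let $\alpha$ take the value $p_0$ on the range of $d_1$. As $T\to\infty$, we have $g-d^0=O(T^{-2})$ uniformly.

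- If $\zeta\ge1$, take $L$ proportional to $T$. The peak rises by at most $O(T^{-2})$.
- If $\zeta<1$, the peak rises by at most $(\max d_1-\min d_1)\operatorname{sech}(\pi\zeta/\sqrt{1-\zeta^2})+O(T^{-1})$. The coefficient is at most $\operatorname{sech}\pi\approx0.0863$.

Both error terms are uniform in $\alpha$. The weights $Q=\operatorname{diag}(0.5,2.5)$ and $R=0.1$ of [1], with $\kappa=0.9$, give $\zeta>1$. The scenario simulated there has boundary transients, however, so it does not satisfy Assumption 3.

## V. SHARPNESS OF THE BOUNDS

In the examples, the grid target is $r_g=\bar x_2^0-d^0$ for the constructed $d^0$.

### A. Arbitrary Loads

**Proposition 1.** *Fix any agent parameters satisfying Assumption 1, any $T$, and any $p_0$. For every $\delta>0$ there are an increasing affine price and a target such that Assumption 2 holds with $D=1+3\delta$, and $\max d\ge d_++1-2\delta$.*

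*Proof.* Take $h_0\in C_c^\infty(0,T)$ with $0\le h_0\le1$ and $h_0=1$ near $T/2$. Take $\gamma\in C_c^\infty(\mathbb R)$ with $\gamma''(0)=1$ and $-\delta\le\gamma''\le1$. For small $\beta>0$, set
$$h(t)=h_0(t)+\beta^2\gamma\big((t-T/2)/\beta\big).$$
Define $m$ and $\psi$ by (2), and put
$$\alpha(z)=p_0+Rz/\beta^2,\qquad d=\beta^2\psi/R,\qquad d^0=d-h .$$
By Lemma 1, $d$ is the equilibrium load. Uniformly in $t$,
$$d=\gamma''\big((t-T/2)/\beta\big)+O(\beta^2),\qquad d^0=d-h_0+O(\beta^2).$$
For small $\beta$, we have $h_0=1$ on the support of the $\gamma$ term. Hence $d^0$ takes values in $[d_-,d_+]=[-1-2\delta,\delta]$, while $d(T/2)\ge1-\delta$. ∎

**Remark 4.** No bound of this kind holds for general $Q_T\ge0$. Let $Q=0$, keep $h_0$ and $\alpha$ as above, and fix $A>0$. Set
$$h=h_0+A\frac{\sinh(t/\beta)}{\sinh(T/\beta)},\qquad a=\frac{2A}{\kappa E(T)},\qquad Q_T=\frac{Rh'(T)}A\begin{bmatrix}a^2&-a\\-a&1\end{bmatrix}.$$
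The difference of the two systems (1) is solved by $\tilde\lambda=(aRh'(T),\,-Rh')^\top$, with price difference $\psi=Rh''-\kappa aRh'(T)$. With $d=\beta^2\psi/R$, we obtain $d^0=-h_0+O(\beta)$ and $d(T)=A+O(\beta)$. Thus $D$ can be taken close to $1$, while $A$ is arbitrary.

### B. Slow Loads

**Proposition 2.** *Fix agent parameters satisfying Assumption 1, with $q>0$ and $\zeta<1$. For every small $\delta>0$ there are a horizon, a target, a flat price and a continuous nondecreasing $\alpha$ with the following properties. Assumptions 2 and 3 hold with $d_+=O(\delta)$ and $D=1+O(\delta)$. The first four derivatives of $d^0$ are bounded by $\delta$, so that $\varepsilon=O(\delta)$. Finally,*
$$\max d\ge\operatorname{sech}\frac{\pi\zeta}{\sqrt{1-\zeta^2}}-\delta.$$

*Proof.* Shift the horizon to $[-T/2,T/2]$. The function
$$y(t)=\frac1\Gamma\Big(\cosh\mu t\cos\omega t-\frac\mu\omega\sinh\mu t\sin\omega t\Big)$$
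is even and solves $Ry''''-\rho y''+qy=0$. Its derivative is
$$y'=-\frac{\mu^2+\omega^2}{\Gamma\omega}\cosh\mu t\sin\omega t .$$
So $y$ decreases on $[0,L]$ from $1/\Gamma$ to $-1$, with
$$y'(L)=0,\qquad y''(L)=\mu^2+\omega^2,\qquad q\int_0^Ly=-Ry'''(L)<0 .$$
Let $d_*=y$ on $[-L,L]$ and $d_*=-1$ elsewhere.

Choose a smooth even $d^0$ as follows. It vanishes on $[0,L]$ and decreases to $-1$ on $[L,t_1]$. It lies in $[-1-\delta,-1]$ on $[t_1,t_2]$, and equals $-1$ from $t_2$ to $T/2=t_2+L$. Stretch the dip on $[t_1,t_2]$ so that $\int_0^{t_2}(d_*-d^0)=0$. If $t_1$ is large, both pieces are long and the derivative bounds can be met.

Put $h_*=d_*-d^0$, and define $m_*$ and $\psi_*$ by (2). The boundary conditions on $h_*$ hold because it vanishes near both ends. We have $m_*'(t)=q\int_0^th_*\le0$ for $t\ge L$. On $(-L,L)$, the equation for $y$ shows that $\psi_*$ is constant. Call this constant $-p_0$, and let $p_*=\psi_*+p_0$. Then $p_*=0$ on $(-L,L)$. For $t>L$ and small $\delta$,
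$$p_*(t)=-R\big(y''(L)+(d^0)''(t)\big)+\rho d^0(t)+m_*(t)-m_*(L)<0 .$$
By symmetry, $p_*\le0$, $d_*\ge-1$ and $p_*(d_*+1)=0$ throughout. Also $p_0=p_*(T/2)<0$.

Now take $\alpha(z)=c_1\min(z+1,0)$, and let $[d_-,d_+]$ be the smallest interval containing $[-1-\delta,0]$ and the range of $g$. Assumption 2 holds for large $c_1$. Let $d$ be the equilibrium load and $p=\alpha(d)$. Write $d+1=\max(d+1,0)+p/c_1$. The sign conditions above give
$$(p-p_*)(d-d_*)\ge\frac{(p-p_*)p}{c_1}\ge-\frac{p_*^2}{4c_1}.$$
Applying (3) to $h-h_*$ yields
$$R\int(h'-h_*')^2\le\frac1{4c_1}\int p_*^2 .$$
Hence $d\to d_*$ uniformly as $c_1\to\infty$. Since $d_*(0)=1/\Gamma$, the result follows. ∎

## VI. CONCLUSION

Once the charging power has a ramp cost, a monotone price can raise the peak that it is meant to reduce. For identical agents under Assumptions 1 and 2, the increase is at most the peak-to-valley gap of the flat-price load, and this is sharp. For slow loads without boundary transients, and with a running SOC penalty, the increase vanishes when the agents are critically damped or overdamped. Otherwise its worst-case value is the fraction $\operatorname{sech}(\pi\zeta/\sqrt{1-\zeta^2})$ of the gap. Populations with different cost weights, and hard limits on power or SOC, are not covered here.
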